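# When Does Cooperation Between Views Boost? A Sharp Threshold and a Doubly Exponential Time for Mumbo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiview algorithm Mumbo forgives the mistake of a view whenever another view is right. We ask how good its weak learners must be for its final vote to fit the training sample. For AdaBoost, any fixed positive edge suffices. We prove that Mumbo is guaranteed to fit the sample if and only if the edge is at least $\tau-1=0.8392\ldots$, where $\tau$ is the tribonacci constant. With two classes, this means an accuracy of about 92%. Below this threshold, Mumbo can fail forever with optimal decision stumps, although each view could be boosted alone, and no other combination of the returned stumps succeeds. Above it, the worst-case number of rounds is doubly exponential in the sample size, however close the edge is to 1. We also give the exact threshold for partial forgiveness.

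**Keywords:** Boosting, Multiview Learning, Weak Learning Condition, Lower Bounds.

## 1 Introduction

Images, speech and biological data often come with several descriptions, or views. A booster may train all the views on one distribution of examples [2], [3], [4]. Koço and Capponi [1] proposed instead to give each view its own distribution, and to let it give up on the examples that other views classify correctly. Their algorithm, Mumbo, is distributed in a multimodal learning library [5].

The analysis in [1] has two parts. The first shows that a loss attached to each view decreases. This loss leaves out the forgiven mistakes, so it need not bound the error of any classifier. The second bounds the error of the final vote in terms of edges measured on a global distribution. No learner is trained on that distribution, so the weak learning assumption does not directly control these edges.

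This leaves a basic question: *if every view can be boosted alone, can the views still be boosted when they cooperate?*

After recalling the algorithm (section 2), we prove that one view with edge at least $\tau-1$ makes Mumbo converge, whatever the other views do (section 3). For larger edges we obtain a doubly exponential bound on the number of rounds. We then show that the threshold is exact and that doubly exponential time can be necessary (section 4). Earlier work and possible remedies are discussed in section 5.

## 2 The Mumbo Algorithm

### 2.1 Framework and Notations

The sample has $n$ examples $(x_i,y_i)$, $k$ classes and $m\ge2$ views. Vectors are indexed by the $M=n(k-1)\geq2$ pairs $(i,l)$ with $l\ne y_i$. A classifier $h$ is represented by

$$u(i,l)=\mathbb 1[h(x_i)=y_i]-\mathbb 1[h(x_i)=l]\in\{-1,0,1\}.$$

The entries of a cost matrix on these pairs, once normalized, form a distribution $p$. The *edge* of $h$ is $p\cdot u$, and the edge condition of [1], [6] for the baseline $\mathbf U_\gamma$ reads $p\cdot u\ge\gamma$. When $k=2$, pairs are examples, and the condition says that the weighted error is at most $(1-\gamma)/2$.

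### 2.2 The Core of Mumbo

Mumbo keeps a distribution $p_{t,j}$ for each view $j$ and a global distribution $q_t$, all uniform at $t=0$. We include a parameter $\lambda\in[0,1)$. Mumbo itself is the case $\lambda=0$, and positive values give a smoothing of the kind suggested in [1, section 5.2]. Round $t$ has three steps.

1. Each view returns a classifier $h_{t,j}$ with vector $u_{t,j}$. Set $\alpha_{t,j}=\operatorname{artanh}(p_{t-1,j}\cdot u_{t,j})$.
2. A mistake of $h_{t,j}$ on example $i$ is *forgiven* if another view is right on $i$. Set $d_{t,j}(i)=\lambda$ in that case, and $d_{t,j}(i)=1$ otherwise. Update
$$p_{t,j}(i,l)\propto p_{t-1,j}(i,l)\exp\big(-\alpha_{t,j}\,d_{t,j}(i)\,u_{t,j}(i,l)\big).$$
3. Let $h_t$, with vector $u_t$, be a returned classifier with the largest edge $\delta_t$ on $q_{t-1}$. Set $\alpha_t=\operatorname{artanh}\delta_t$ and $q_t\propto q_{t-1}e^{-\alpha_tu_t}$.

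The output $H_T$ is the vote of $h_1,\dots,h_T$ with weights $\alpha_t$. Its number of training errors is at most
$$\mathcal L_T=\sum_{(i,l)}\exp\Big(-\sum_{t\le T}\alpha_tu_t(i,l)\Big).$$
Since $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ for $|u|\le1$, we have

$$\mathcal L_t\le\mathcal L_{t-1}/\cosh\alpha_t,\quad\text{with equality if }k=2.\tag{1}$$

### 2.3 Assumptions

As usual, we assume that no returned classifier is perfect on the sample. A *$\gamma$-run* is a run in which $p_{t-1,j}\cdot u_{t,j}\ge\gamma$ for all $t$ and $j$.

When $\delta_t<0$, one may keep the negative weight or set $\alpha_t=0$. All our results hold under both conventions. Retraining, as mentioned in [1, section 3.2], does not avoid our negative results, because the learners may return the same classifiers again.

We use the function of Rätsch and Warmuth [7],
$$\Upsilon(\gamma)=\frac{\ln\cosh\alpha}{\alpha},\qquad\alpha=\operatorname{artanh}\gamma,$$
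which is an increasing bijection of $(0,1)$.

**Definition 1 (cooperation threshold).** *The threshold $\gamma_\lambda$ is the solution of $\Upsilon(\gamma_\lambda)=(1-\lambda)/2$.*

For $\lambda=0$, put $e^\alpha=r^2$. The equation becomes $r^4+1=2r^3$, that is, $(r-1)(r^3-r^2-r-1)=0$. Hence $r$ is the tribonacci constant $\tau$, and
$$\gamma_0=\frac{\tau^4-1}{\tau^4+1}=\tau-1.$$

## 3 Properties of Mumbo

In this section, view 1 has edge at least $\gamma$ in every round. Nothing is assumed about the classifiers of the other views. We first show that view 1 must keep returning classifiers that are good for any fixed distribution. We then show that the global distribution cannot escape these classifiers by small steps.

### 3.1 Bounding the Training Error on One View

Write $p_t=p_{t,1}$, $a_t=\alpha_{t,1}\ge\gamma$, $v_t=u_{t,1}$ and $\tilde v_t=d_{t,1}v_t$. The vectors $v_t$ and $\tilde v_t$ differ only on the set $F_t$ of forgiven pairs where $v_t=-1$. Checking the three values of $v_t$ gives

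$$(1+\lambda)v_t\ge2\tilde v_t-(1-\lambda).\tag{2}$$

The normalizer of the update is at most $1/\cosh a_t-(e^{a_t}-e^{\lambda a_t})\,p_{t-1}(F_t)$. Therefore, in every coordinate,

$$\ln p_t-\ln p_{t-1}\ge-a_t\tilde v_t+\ln\cosh a_t+(1-\lambda)\gamma\,p_{t-1}(F_t).\tag{3}$$

**Lemma 1.** *Let $\gamma>\gamma_\lambda$ and $\theta=(2\Upsilon(\gamma)-1+\lambda)/4>0$. If $T-s\ge(s+\ln M)/(\theta\gamma)$, then in every coordinate*
$$\sum_{s<t\le T}a_tv_t\ge\theta\sum_{s<t\le T}a_t.$$

*Proof.* Let $A=\sum_{s<t\le T}a_t$, so that $\theta A\ge s+\ln M$. By (3), $p_t\ge p_{t-1}/2$, hence $\ln p_s\ge-s-\ln M\ge-\theta A$. Summing (3) and using $p_T\le1$ gives $\sum a_t\tilde v_t\ge(\Upsilon(\gamma)-\theta)A$. By (2), $(1+\lambda)\sum a_tv_t\ge2\theta A$. □

Taking $s=0$, the vote of view 1 alone fits the sample after $\lceil\ln M/(\theta\gamma)\rceil$ rounds. Mumbo, however, outputs a different vote.

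### 3.2 Bounding the Moves of the Global Distribution

The next bound depends on the largest step only, and not on the number of steps.

**Lemma 2.** *Let $\kappa=M\cdot M!$ and $\Lambda=2(3\kappa^2)^M$. In every run, for all $s<T$,*
$$\|q_T-q_s\|_1\le\Lambda\max_{s<t\le T}|\alpha_t|.$$

*Proof.* We start with an algebraic fact. Let $\mathbf A$ be a matrix with $M$ rows and entries in $\{-1,0,1\}$. If $q,q'$ are positive vectors with $\ln q'-\ln q=\mathbf Az$, then

$$\|q'-q\|_1\le\kappa\,\|\mathbf A^{\top}(q'-q)\|_\infty.\tag{4}$$

To see this, put $x=q'-q$. Consider the polyhedron of vectors $y$ such that $\mathbf A^\top y=\mathbf A^\top x$, all $y_ix_i\ge0$, and $y_i=0$ wherever $x_i=0$. A recession direction $y$ satisfies $y\cdot\mathbf Az=0$. Since $\mathbf Az$ has the same signs as $x$, this forces $y=0$. The polyhedron is thus bounded, and $x$ is a convex combination of its vertices. Each vertex is supported on linearly independent rows of $\mathbf A$. By Cramer's rule, its entries are at most $M!\,\|\mathbf A^\top x\|_\infty$ in absolute value. This proves (4).

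Now let $\eta=\max_{s<t\le T}|\alpha_t|$, and discard the rounds with $\alpha_t=0$. Each remaining round satisfies
$$|q_{t-1}\cdot u_t|\le\eta\qquad\text{and}\qquad\|q_t-q_{t-1}\|_1\le\eta.$$
The second inequality holds because the derivative of the update in $\alpha$ is $-q\,(u-q\cdot u)$, whose $\ell_1$ norm is at most 1.

Let $\Delta_r$ be the largest $\|q_{T'}-q_{s'}\|_1$ over subintervals $(s',T']$ whose vectors $u_t$ span a space of dimension at most $r$. Then $\Delta_0=0$. Take a subinterval whose span $W$ has dimension $r\ge1$, and set $E=\Delta_{r-1}+2\eta$.

- If $t$ belongs to the shortest prefix spanning $W$, then $\|q_{t-1}-q_{s'}\|_1\le\Delta_{r-1}$. Hence $|q_{s'}\cdot u_t|\le E$.
- If $t$ belongs to the shortest suffix spanning $W$, then $\|q_{T'}-q_t\|_1\le\Delta_{r-1}$. Hence $|q_{T'}\cdot u_t|\le E$.

By Cramer's rule, each prefix vector $u$ is a combination of $r$ suffix vectors with coefficients at most $r!$ in absolute value. So $|(q_{T'}-q_{s'})\cdot u|\le2\kappa E$.

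Apply (4), taking as columns the prefix vectors and the all-ones vector. We obtain $\Delta_r\le2\kappa^2E$, and so $\Delta_r+2\eta\le3\kappa^2(\Delta_{r-1}+2\eta)$. It follows that $\Delta_M\le\Lambda\eta$. □

### 3.3 Bounding the Whole Empirical Error

**Theorem 1 (convergence).** *Suppose that one view has edge at least $\gamma$ in every round.*

*(a) If $\gamma\ge\gamma_\lambda$, then $\mathcal L_T\to0$. In particular, $H_T$ fits the sample for all large $T$.*

*(b) If $\gamma>\gamma_\lambda$, then $H_T$ fits the sample for all $T\ge\exp\exp(CM^2\ln M)$, where $C$ depends only on $\gamma$ and $\lambda$.*

*Proof.* (a) Suppose that $\mathcal L_T\not\to0$. By (1), $\alpha_t\to0$. By Lemma 2, $q_t$ is a Cauchy sequence, with some limit $q^*$. The selection rule gives
$$q^*\cdot v_t\le|\alpha_t|+\|q^*-q_{t-1}\|_1\longrightarrow0.$$
As $v_t$ takes finitely many values, $q^*\cdot v_t\le0$ for all large $t$. For these $t$, (2) gives $q^*\cdot\tilde v_t\le(1-\lambda)/2$.

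Let $\Phi_t=q^*\cdot\ln p_t\le0$. Since $\ln\cosh a_t\ge(1-\lambda)a_t/2$, inequality (3) yields, for large $t$,
$$\Phi_t-\Phi_{t-1}\ge(1-\lambda)\gamma\,p_{t-1}(F_t)\ge0.$$
Thus $\Phi_t$ is bounded below, and there is $c>0$ with $p_t\ge c$ on the support of $q^*$ for all $t$.

If $F_t$ meets this support, $\Phi_t$ increases by at least $(1-\lambda)\gamma c$. Otherwise $q^*\cdot\tilde v_t=q^*\cdot v_t\le0$, and $\Phi_t$ increases by at least $\ln\cosh\gamma$. So $\Phi_t\to+\infty$, a contradiction.

(b) Cut time into consecutive windows $(s,T]$ of length $\lceil(s+\ln M)/(\theta\gamma)\rceil$, and let $\eta=\theta/(2\Lambda)$. We claim that every window contains a round with $|\alpha_t|\ge\eta$.

If not, Lemma 2 keeps $q_t$ within $\theta/2$ of $q_s$ throughout the window. By Lemma 1, some round of the window has $q_s\cdot v_t\ge\theta$. That round has $\alpha_t\ge\theta/2\ge\eta$, a contradiction.

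By (1), each window divides $\mathcal L$ by at least $\cosh\eta\ge e^{\eta^2/4}$. Hence $\mathcal L<1$ after $\lfloor4\eta^{-2}\ln M\rfloor+1=\exp(O(M^2\ln M))$ windows. Each window multiplies $s+\ln M+1$ by at most $2+1/(\theta\gamma)$, which gives the bound. □

## 4 Hard Samples for Mumbo

We now show that the threshold and the double exponential in Theorem 1 are both necessary. All samples are binary, and the number of views $m\ge2$ is arbitrary.

### 4.1 Below the Threshold

**Theorem 2 (failure with optimal stumps).** *Let $\lambda=0$ and $0<\gamma<\tau-1$. Choose a rational $a>1$ such that $\delta=(a^2-1)/(a^2+1)$ lies in $(\gamma,\tau-1)$. There is a sample with the following properties.*

1. *In every view and for every distribution, some decision stump has edge at least $\gamma$.*
2. *If the learners return stumps of minimum weighted error, then every returned stump has edge $\delta$.*
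3. *Every classifier that is a function of the predictions of the returned stumps has training error at least*
$$\frac{1+a+3a^2-a^3}{(1+a^2)(1+3a^2)}>0.$$

*Proof.* Put
$$b=\frac{a+1}a+\frac{a-1}{a+1}>1,\qquad\sigma=\frac{a+1}{a-1}-b=\frac{(a+1)^2-a(a-1)^2}{a(a^2-1)}.$$
We have $\sigma>0$ because $\sqrt a<\tau$. These definitions give

$$b+\sigma=\frac{a+1}{a-1}=a\sigma+\frac{a(a-1)}{a+1}.\tag{5}$$

**The sample.** Choose integers $Q,Q'$ with $\gamma'=1-2Q'/Q\in[\gamma,\delta)$. The sample has six groups $D_0,D_1,D_2,D_3,E_0,E_1$, of sizes proportional to $(1,b,a,ab,\sigma,\sigma)$. Each group is divided evenly among all combinations of a label $y=\pm1$ and a tag $z\in\mathbb Z_Q$.

Every feature equals $-y$ on its error set and $y$ elsewhere. View $j$ has two kinds of features:

- for $s=0,\dots,3$, a feature $f_{s,j}$ with error set $D_s\cup E_{(s+j)\bmod2}$;
- for $w\in\mathbb Z_Q$, a feature $g_w$ that errs when $z-w\in\{0,\dots,Q'-1\}$.

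The stumps are the features, their negations and the constants. Under any distribution, the edges of the $g_w$ average to $\gamma'$. This proves the first property.

**The run.** We show that view $j$ returns $f_{0,j},f_{1,j},f_{2,j},f_{3,j}$ cyclically. As long as all views do so, the weights are constant on each group. The stumps $\pm g_w$ and the constants then have edge at most $\gamma'<\delta$. Mistakes on $D_s$ are unanimous, and mistakes on $E_0\cup E_1$ are forgiven.

Rescale the weights so that correct examples keep theirs. An edge $\delta$ gives $e^\alpha=a$, so unanimous mistakes are multiplied by $a^2$ and forgiven ones by $a$. The weights in view $j$ are then as follows.

| Round | $D_0$ | $D_1$ | $D_2$ | $D_3$ | $E_{j\bmod 2}$ | $E_{(j+1)\bmod 2}$ |
|---|---|---|---|---|---|---|
| 1 | $1$ | $b$ | $a$ | $ab$ | $\sigma$ | $\sigma$ |
| 2 | $a^2$ | $b$ | $a$ | $ab$ | $a\sigma$ | $\sigma$ |
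| 3 | $a^2$ | $a^2b$ | $a$ | $ab$ | $a\sigma$ | $a\sigma$ |

We check the two transitions. In row 1, the errors of $f_{0,j},\dots,f_{3,j}$ are
$$1+\sigma,\quad b+\sigma,\quad a+\sigma,\quad ab+\sigma.$$
By (5), the total weight is $(1+a^2)(1+\sigma)$. So $f_{0,j}$ is strictly the best of the four, with edge $\delta$.

In row 2, the errors are
$$a^2+a\sigma,\quad b+\sigma,\quad a+a\sigma,\quad ab+\sigma.$$
By (5), the second is strictly the smallest, and the total weight is $(1+a^2)(b+\sigma)$. So $f_{1,j}$ is the best of the four, with edge $\delta$.

In both rows, a negation $-f_{s,j}$ errs on three $D$ groups and one $E$ group. Its error exceeds $b+\sigma$, so it is not returned. Row 3 is $a$ times row 1, with the indices of the $D$ groups shifted by two. The second property follows by induction.

**The error.** Every returned stump errs on exactly one of $E_0$ and $E_1$. It therefore predicts the same label for an example of $E_0$ labelled $y$ and an example of $E_1$ labelled $-y$. Any function of these predictions misclassifies half of $E_0\cup E_1$. This is a fraction $\sigma/((1+a^2)(1+\sigma))$ of the sample, which equals the stated value. □

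For $a=3$, the group sizes are proportional to $(6,11,18,33,1,1)$. Every returned stump is 90% accurate, and the training error never falls below $1/70$. For $a=5/4$, the edge is $9/41$ and the error exceeds 34%. As $a\to1$, the lower bound tends to $1/2$.

From now on, each view contains an identifier of the example. We may thus specify a classifier by its error set, subject only to the edge condition.

We will use an elementary *balancing rule*. Suppose that, within a family of items, the misclassified ones are always the lightest, and that weights are multiplied by $e^{\pm\alpha}$ with $0\le\alpha\le\bar\alpha$. If the weights start equal, any two of them stay within a factor $e^{2\bar\alpha}$. Indeed, a ratio changes only when the lighter item gains a factor $e^{2\alpha}$ on the heavier one.

**Proposition 1 (partial forgiveness).** *For every $\lambda\in[0,1)$ and $0<\gamma<\gamma_\lambda$, there is an infinite $\gamma$-run in which no returned classifier separates two fixed examples of opposite labels.*

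*Proof.* Take $N$ ordinary examples and two twins of opposite labels. In round $t$, view $j$ errs on twin $(t+j)\bmod2$ and is right on the other. It also errs on as many ordinary examples as the edge condition allows, lightest first. The distributions of the views coincide up to an exchange of the twins. Hence ordinary mistakes are unanimous, and mistakes on twins are forgiven.

Let $\alpha=\operatorname{artanh}\gamma$, and let $N$ be large. We show by induction that all steps are at most $\alpha+1$, and that each twin has mass at most $1/N$ at even times.

Under this hypothesis and the balancing rule, all masses are $O(1/N)$. The next step is therefore $\alpha+O(1/N)$, and its normalizer is $1/\cosh\alpha+O(1/N)$. Over two rounds, the mass of each twin is multiplied by
$$e^{-(1-\lambda)\alpha}\cosh^2\alpha+O(1/N).$$
This is less than 1, because $\Upsilon(\gamma)<(1-\lambda)/2$. The run thus continues forever, and every classifier gives the twins the same label. □

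### 4.2 Above the Threshold

**Theorem 3 (doubly exponential time).** *Let $\lambda=0$. For every $\gamma<1$ there is $c>0$ with the following property. For infinitely many $n$, there is a $\gamma$-run on $n$ examples in which $H_T$ makes at least $cn$ training errors for every $1\le T\le\exp\exp(cn)$.*

The idea is to use forgiveness to create a set of examples that is heavy for $q$ and negligible for every view. We move half of the mass of $q$ onto one small group of these examples. The learners then err on that group for a long time, which stalls the global vote. Before the views react, we move the mass to another group. The pauses grow geometrically, and exponentially small steps make exponentially many moves affordable.

*Proof.* We may assume $\gamma\ge0.9$. Fix an integer $N\ge4/(1-\gamma)$, and put $R=12N$ and $\rho=1+1/R$. Constants in $O(\cdot)$ depend only on $N$. We choose, in this order:

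- a small $\varepsilon>0$, with $\varepsilon_P=\varepsilon/P^2$, and an integer $r$ with $(2/3)^r\le\varepsilon^2$;
- a small $\nu>0$, specified in step 5;
- positive rationals $\mu_0>\mu_1>\dots>\mu_r$, each small enough in terms of all earlier choices;
- an arbitrarily large multiple $L$ of $R$.

The sample consists of disjoint sets $J,V_1,\dots,V_r$, in proportions $\mu_0,\mu_1,\dots,\mu_r$, and of $N$ equal sets called *decoys*. The *core* $V=\bigcup_sV_s$ is divided into $300L$ *units*. Each unit contains the same constant number of examples from $V_s$, for every $s$. Thus $n$ is proportional to $L$.

**Step 1: start-up.** In round $s\le r$, view 1 errs exactly on $V_s$, and the other views err exactly on $J$. All these mistakes are forgiven. A forgiven error set of mass $p\le1/2$ receives mass at most $\sqrt p$, and other masses do not increase. For small $\mu_0$, the set $V\cup J$ therefore keeps mass at most $\nu$ in every view, and all edges are at least $\gamma$.

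For $q$, the set $V_s$ is lighter than $J$ in round $s$, so view 1 is selected. Its error lies in $[2^{1-s}\mu_s,\mu_s]$, and the masses of correct examples are multiplied by a factor in $[1/2,2/3]$. We take $\mu_s$ so small that $\alpha_s\ge\alpha_1+\dots+\alpha_{s-1}+2$. After round $s$, the examples of $V_s$ then have margin $\sum_t\alpha_tu_t\le-2$.

After round $r$, the complement of $V$ has global mass at most $\varepsilon^2$. All units have the same global mass $\omega=(1-O(\varepsilon))/(300L)$.

We now restart the count of rounds. From here on, all views make identical predictions, and each unit is either wholly right or wholly wrong. Outside $V$, the error set of round $t$ is decoy $t\bmod N$. Let $G$ be the global weights, started at the present $q$ and updated without normalization.

**Step 2: the schedule.** We arrange the units in *blocks*, each made of *atoms*:

- one *reservoir* of $294L$ atoms, each a single unit;
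- $R$ *groups* $B_0,\dots,B_{R-1}$, each with three atoms of $L/R$ units;
- $L$ *levels*, numbered $1,\dots,L$, each with three atoms of one unit.

The *height* of a group or level is the geometric mean of its three atom weights. The *target* of a group is its initial height. The target of level $i$ is $\omega(2/3)^i$.

There are phases $P=1,\dots,P^*$, where $P^*=\lfloor(3/2)^{L/2}\rfloor$. The active group of phase $P$ is $B=B_{P\bmod R}$. The phase has three parts.

1. The *ascent* consists of moving rounds, until $G(B)\ge G(V\setminus B)$.
2. The *pause* consists of $\lceil\rho^P\rceil$ rounds whose error set within $V$ is $B$.
3. The *descent* consists of moving rounds, until the height of $B$ is at most its target.

In a *moving round*, the wrong atoms of each block are its lightest ones. The active group has two wrong atoms during the ascent and one during the descent. An inactive group has two if it is below its target, and one otherwise. A level has two or three if it is below its target, and zero or one otherwise.

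Thus the log-height of a group changes by exactly $\pm\alpha_t/3$. That of a level moves in the direction of its target by an amount in $[\alpha_t/3,\alpha_t]$. The choices left open in the levels and the reservoir are used to enforce

$$\varepsilon_P/2\le G\cdot u_t\le\varepsilon_P.\tag{6}$$

In steps 3 and 4, we prove by a joint induction on the rounds that (6) can be enforced and that the following invariants hold.

- (i) The total weight lies in $[0.99,1]$.
- (ii) The atoms of a block are within a factor $1+O(\varepsilon)$ of each other.
- (iii) Inactive groups, and levels that have reached their target, have heights within a factor $1+O(\varepsilon)$ of it. All levels have height at most $(1+O(\varepsilon))\omega$.
- (iv) The weight $D$ outside $V$ is at most $3\varepsilon^2$. At the start of pause $P$, it is at most $\varepsilon_P^2$.

**Step 3: the invariants.** By (6) and (i), a moving round has $\alpha_t\in[\varepsilon_P/2,\,1.02\varepsilon_P]$. Pauses preserve ratios within blocks, so the balancing rule gives (ii).

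At the start of a pause, put $X=G(B)$, $Y=G(V\setminus B)$ and $\beta_0=\frac12\ln(X/Y)$. The stopping rule gives $0\le\beta_0\le1.02\varepsilon_P$, so $0.98\le2\sqrt{XY}\le1$. At any later time in the pause, let $\beta$ be the sum of its steps so far, and let $D'$ be the weight outside $V$. The total weight does not increase, hence
$$2\sqrt{XY}\cosh(\beta_0+\beta)+D'\le2\sqrt{XY}\cosh\beta_0+D\le2\sqrt{XY}+2\varepsilon_P^2.$$
It follows that $D'\le2\varepsilon_P^2$ and $|\beta|\le4\varepsilon_P$, and that the total weight drops by at most $2\varepsilon_P^2$. All pauses together shift a log-height by $O(\varepsilon)$. With the rules for moving rounds, this gives (iii).

During an ascent, $G(B)$ goes from $(1+O(\varepsilon))/(100R)$ to a value in $[0.49,0.51]$, and during a descent it goes back. It never exceeds $0.51$. The steps of an ascent, or of a descent, therefore sum to a value in

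$$[\,3\ln(40R),\ 3\ln(60R)\,].\tag{7}$$

So phase $P$ has $O(P^2/\varepsilon)$ moving rounds. By (1), they lower the total weight by $O(\varepsilon_P)$. Summing over all phases and pauses gives a drop of $O(\varepsilon)$, which proves (i).

Consider $\ell$ consecutive moving rounds of phase $P$, whose steps sum to $A$. Then $\ell\le2A/\varepsilon_P$, and an example outside $V$ is wrong in at most $\ell/N+1$ of them. Its log-weight changes by at most
$$-A+2.04\,\varepsilon_P(\ell/N+1)\le3\varepsilon-A/2.$$
By (7), a complete ascent or descent divides $D$ by more than 8. Together with the bound $D'\le2\varepsilon_P^2$, this gives (iv).

**Step 4: enforcing (6).** Start with the larger allowed number of wrong atoms in every level. The active group contributes at most $0.18$ to $G\cdot u_t$ in absolute value. Everything else outside the reservoir weighs at most $0.03$. The reservoir weighs at least $0.45$, and each of its atoms weighs at most $1.03\omega$.

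As the number of wrong reservoir atoms goes from all to none, $G\cdot u_t$ rises from below $-0.2$ to above $0.2$, by increments of at most $2.1\omega$. We can thus make the deficit $\varepsilon_P-G\cdot u_t$ lie in $[0,2.1\omega]$.

By (7), each phase lowers the log-height of a level by more than 1 until it reaches its target. So levels $1,\dots,I$, where $I=\min(P-1,L)$, have reached their targets. Visit them in order. Removing one wrong atom at level $i$ raises $G\cdot u_t$ by between $1.9$ and $2.1$ times $\omega(2/3)^i$. We remove it whenever the deficit stays nonnegative. By induction, the deficit after level $i$ is at most $2.1\omega(2/3)^i$.

For $P\le P^*$ we have $P^2(2/3)^I\le5$. For large $L$ we also have $\omega\le\varepsilon/21$. The final deficit is then at most $\varepsilon_P/2$, which proves (6).

**Step 5: the edge condition.** Let $e(t)$ count the first $t$ rounds in which a given example of $V\cup J$ is wrong. If round $t$ lies in phase $P$, then $t\ge R(\rho^P-\rho)$. The example is wrong only in moving rounds and in pauses from one residue class modulo $R$. Since $\rho^R\ge2$,
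$$e(t)\le2\rho^P+O(P^3/\varepsilon)\le\frac{3t}R+K=\frac t{4N}+K,$$
where $K$ depends only on $N$ and $\varepsilon$. Put $\pi=2^{-N}/N$ and $\nu=\pi e^{-2NK}$.

We show by induction that, in every view, $V\cup J$ has mass at most $\pi$, and the decoy about to be misclassified has mass in $[\pi,1/N]$. These bounds make the error at most $2/N$, so the edge is at least $\gamma$. Mistakes are now unanimous. An update therefore gives the error set mass $1/2$, and multiplies all other masses by a factor in $[1/2,1/1.9]$.

Before its first turn, a decoy starts with mass in $[1/(2N),1/N]$ and is right at most $N-1$ times. Before a later turn, it starts with mass in $[1/4,1/2]$ and is right exactly $N-1$ times. In both cases its mass ends in $[\pi,1/N]$.

The log-mass of an example of $V\cup J$ falls by at least $1/2$ when it is right. It rises by at most $\ln(1/(2\pi))\le N$ when it is wrong. The total change is at most $-t/2+2Ne(t)\le2NK$. So $V\cup J$ has mass at most $\nu e^{2NK}=\pi$, which completes the induction.

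**Step 6: conclusion.** Every reservoir atom keeps a weight above $0.4\omega$. The margins of its examples have therefore risen by less than 1 since the start-up. The $0.98\mu_rn$ examples of $V_r$ in the reservoir stay misclassified throughout. The run lasts at least $\rho^{P^*}$ rounds, and $\ln\ln\rho^{P^*}=\Omega(L)$ is at least a positive constant times $n$. □

## 5 Related Works and Discussion

### 5.1 Related Works

Mumbo and the decrease of its per-view losses are due to [1], within the multiclass framework of [6]. The multiview boosters of [2], [3], [4] train on a shared distribution, so they do not separate training from selection as Mumbo does. We know of no earlier result that derives the convergence of Mumbo's vote from the edges of its views, or that exhibits its failure.

Rätsch and Warmuth [7] proved that $\Upsilon(\gamma)$ bounds the asymptotic margin of AdaBoost from below, and Lemma 1 adapts their argument. Rudin, Schapire and Daubechies [8] showed that this bound is tight by keeping the edges nearly constant, a device we reuse in Proposition 1. The four $D$ groups of Theorem 2 are modelled on the AdaBoost cycles of [9]. In these works, $\Upsilon$ measures the margin of a vote that fits the sample in any case. Under cooperation, it decides whether the sample is fitted at all.

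Mukherjee, Rudin and Schapire [10] gave exponential lower bounds on the time AdaBoost needs to approach the optimal loss when no edge is assumed. Theorem 3 is doubly exponential, concerns the training error, and holds with edges arbitrarily close to 1.

Lemma 2 is related to the boundedness of Euclidean projections onto hyperplanes taken in arbitrary order [11], [12], where induction on the dimension is a standard tool. Bauschke and Borwein [13] studied the qualitative convergence of Bregman projections in arbitrary order. Inequality (4) is a form of the known bound on scaled projections [14].

### 5.2 Discussion and Improvements

Two improvements were proposed in [1]. The first is to smooth the function $d$. For a constant value $\lambda<1$, Theorem 1 and Proposition 1 show that this lowers the threshold to $\gamma_\lambda\sim1-\lambda$ as $\lambda\to1$, but never removes it.

The second is to change how the returned classifiers are selected or combined. Below the threshold, Theorem 2 shows that no such change can guarantee success. Strictly above it, the gain can be very large: the vote of the strong view needs only $O(\ln M)$ rounds, by Lemma 1.

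A simple remedy covers every $\gamma>0$. If one additional classifier with edge $\gamma$ is trained on $q_{t-1}$ in each round, then (1) gives the usual $O(\gamma^{-2}\ln M)$ rounds.

Our negative results concern the worst case, and do not contradict the experiments of [1]. Theorem 2 uses optimal stumps. Proposition 1 and Theorem 3 use adversarial learners, constrained only by the edge condition that Mumbo requires.

## 6 Conclusion and Future Works

Views that can each be boosted alone may fail when they cooperate. Mumbo is guaranteed to fit its sample exactly when the edge is at least $\tau-1$. For every fixed edge in $(\tau-1,1)$, the worst-case number $T$ of rounds on binary samples of at most $n$ examples satisfies
$$\Omega(n)\le\ln\ln T\le O(n^2\ln n).$$
It remains to close this gap, to bound the time at the threshold itself, and to determine the time above the threshold when the learners are optimal.

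## References

1. Koço, S., Capponi, C.: A boosting approach to multiview classification with cooperation. In: ECML PKDD 2011, LNAI 6912, pp. 209–228 (2011)
2. Janodet, J.-C., Sebban, M., Suchier, H.-M.: Boosting classifiers built from different subsets of features. Fundamenta Informaticae 96, 89–109 (2009)
3. Peng, J., Barbu, C., Seetharaman, G., Fan, W., Wu, X., Palaniappan, K.: ShareBoost: Boosting for multi-view learning with performance guarantees. In: ECML PKDD (2011)
4. Goyal, A., Morvant, E., Germain, P., Amini, M.-R.: Multiview boosting by controlling the diversity and the accuracy of view-specific voters. arXiv:1808.05784 (2018)
5. Benielli, D., et al.: Toolbox for multimodal learn (scikit-multimodallearn). Journal of Machine Learning Research 23 (2022)
6. Mukherjee, I., Schapire, R.E.: A theory of multiclass boosting. In: Advances in Neural Information Processing Systems 23, pp. 1714–1722 (2010)
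7. Rätsch, G., Warmuth, M.K.: Efficient margin maximizing with boosting. Journal of Machine Learning Research 6 (2005)
8. Rudin, C., Schapire, R.E., Daubechies, I.: Analysis of boosting algorithms using the smooth margin function. Annals of Statistics 35(6) (2007)
9. Rudin, C., Daubechies, I., Schapire, R.E.: The dynamics of AdaBoost: Cyclic behavior and convergence of margins. Journal of Machine Learning Research 5 (2004)
10. Mukherjee, I., Rudin, C., Schapire, R.E.: The rate of convergence of AdaBoost. arXiv:1106.6024 (2011)
11. Aharoni, R., Duchet, P., Wajnryb, B.: Successive projections on hyperplanes. Journal of Mathematical Analysis and Applications 103 (1984)
12. Meshulam, R.: On products of contractions. Discrete Mathematics 154 (1996)
13. Bauschke, H.H., Borwein, J.M.: Legendre functions and the method of random Bregman projections. Journal of Convex Analysis 4 (1997)
14. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra and its Applications 112 (1989)
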